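\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\lo}{\rho_{\mathrm{lo}}}
\newcommand{\hi}{\rho_{\mathrm{hi}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Counterfactual Identifiability for\\ Nonlinear and Non-Injective Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional latent variable models are used to predict how a sample would have looked under a condition in which it was never observed. \citet{foster} proved that these counterfactuals are identifiable from unpaired data when the decoders are linear and invertible and the latent variable has independent, non-Gaussian components without symmetries. We remove linearity and independence, allow unknown Gaussian noise, and require invertibility in just one reference condition. The other decoders are arbitrary $C^\beta$ maps, which may fold the latent space or reduce it to a single number. For a latent density on $\R^d$ drawn from a random series of smoothness $\alpha$, we prove that almost surely every such model has identifiable counterfactuals if $\beta>\max\{d,\alpha+(d+1)/2\}$, and that this fails below the threshold. For decoders of rank $m$ and $\alpha\ge(d-m)/2$, the threshold is $\alpha+1+(d-m)/2$, so each discarded dimension costs half a derivative. We also prove a version for latent variables with independent components.
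\end{abstract}

\section{Introduction}
Sequencing a cell destroys it. A perturbation experiment therefore yields a sample of control cells and a separate sample of treated cells, with no pairing between them. To predict the response of an individual cell, one can learn a latent variable whose distribution is shared by all conditions, encode the cell, and decode it under the treatment. The Contrastive Mixture of Posteriors (CoMP) method of \citet{foster} works in this way. Its predictions are justified only if all models that fit the unpaired data agree on them.

Theorem~2 of \citet{foster} gives such a guarantee for invertible linear decoders, and the authors name linearity as a limitation. Invertibility is a second one. A treatment may drive distinct cell states to the same fate, and its effect may be read out through only a few markers. Later guarantees cover piecewise affine decoders with Gaussian mixture priors \citep{kivva,wu}, analytic mixtures of sources whose densities have kinks \citep{manring}, isometries \citep{syrota}, and invertible maps with side information \citep{shrestha24,shrestha26,braun}. We know of none for a general smooth decoder that discards latent dimensions.

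We show that, for typical latent densities of finite smoothness, the distribution of $f(\z)$ determines the function $f$ among \emph{all} sufficiently smooth functions. This is true even when $\z$ is $d$-dimensional and $f(\z)$ is a scalar. Counterfactuals are then identifiable as soon as one condition has an invertible decoder, without pairs, labels or covariates.

We also determine how much smoothness is needed. The threshold is the larger of two numbers, each reflecting its own obstruction. Integrating over level sets smooths the latent density, so a wrong decoder can be corrected by reparametrising its output. Separately, a function with fewer than $d$ derivatives can have an interval of critical values, which leaves room to adjust its distribution at every scale.

\section{Background}
\subsection{Conditional latent variable models}
There are finitely many conditions $c$, one of which is a reference condition $c=0$. The outcome under condition $c$ is
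\begin{equation}\label{eq:model}
\x_c=f_c(\z)+\boldsymbol\varepsilon_c\in\R^{D_c},\qquad \z\sim r,\qquad \boldsymbol\varepsilon_c\sim N(0,\Sigma_c),
\end{equation}
where $\z$ and the noise vectors are independent. The covariances $\Sigma_c$ may be singular or zero. The law $r$ does not depend on $c$, which is the constraint that CoMP enforces.

A map is $C^\beta$ if it has $\lfloor\beta\rfloor$ continuous derivatives and those of highest order are locally H\"older with exponent $\beta-\lfloor\beta\rfloor$. We take $\beta\ge1$, so these maps are closed under composition.

\begin{assumption}\label{ass}
The law $r$ has compact support, every $f_c$ is $C^\beta$, and there is a $C^\beta$ map $e$ with $e(f_0(z))=z$ on $\supp r$.
\end{assumption}

The encoder $e$ exists whenever $f_0$ is an injective immersion: one glues local left inverses with a partition of unity. We write $\M_\beta$ for the class of all models \eqref{eq:model} that satisfy Assumption~\ref{ass}. The latent dimension, the latent law, the decoders and the covariances all vary over this class.

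\subsection{Counterfactual inference}
The counterfactual distribution of $\x_{c'}$ given $\x_c$, for $c'\ne c$, is $\int p(\x_{c'}|\z)\,p(d\z|\x_c)$. It is a conditional of the joint law of $(\x_c)_c$, whereas unpaired data reveal only the marginals. We call a model \emph{identifiable in $\M_\beta$} if every member of $\M_\beta$ with the same marginals has the same joint law.

The theorem of \citet{foster} concerns the smaller class of noiseless models with invertible linear $f_c$. It assumes that $\z=B\s$, where $\s$ has independent non-Gaussian components of unit variance and no nontrivial signed permutation preserves the law of $\s$.

\section{The constraint $g(\z)\eqd f_c(\z)$}
Any competing model can be expressed in the true latent coordinates by passing through the reference condition. This reduces identifiability to a question about one decoder at a time.

\begin{proposition}\label{prop:reduce}
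A model in $\M_\beta$ is identifiable in $\M_\beta$ if and only if, for each $c\ne0$, every $C^\beta$ map $g$ with $g(\z)\eqd f_c(\z)$ equals $f_c$ on $\supp r$.
\end{proposition}

The proof is in Appendix~\ref{app:reduce}. For invertible decoders this is the familiar reduction to measure-preserving maps of the latent space \citep{xi,braun}. Here $g$ need not be a reparametrisation of $f_c$, and the two maps may have unrelated level sets.

\section{Random latent densities}
Some restriction on $r$ is unavoidable. In dimension $d\ge2$, a $C^\infty$ density is preserved by many $C^\infty$ diffeomorphisms \citep{hyvarinen,braun}. We therefore study typical densities of finite smoothness.

Fix $\alpha>0$ and a probability density $r_0\in C_c^\infty(\R^d)$ for which $\Omega=\{r_0>0\}$ is connected. Fix also a nonzero $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1$, and a number $0<\eta<1-2^{-\alpha}$. With independent uniform signs $\xi_{jl}\in\{-1,1\}$, put
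\begin{equation}\label{eq:r}
v_j(z)=\eta\,2^{-j\alpha}\sum_{l\in\Z^d}\xi_{jl}\,\psi(2^jz-l),\qquad
\rho=r_0\Bigl(1+\sum_{j\ge0}v_j\Bigr),\qquad r=\frac{\rho}{\int\rho}.
\end{equation}
The density $r$ is positive on $\Omega$. It is $C^t$ for every $t<\alpha$, because $\|v_j\|_{C^t}=O(2^{j(t-\alpha)})$. The exponent $\alpha$ may be arbitrarily large, and suitable choices of $r_0$ and $\eta$ make $r$ arbitrarily close in total variation to any given density. In the theorems below, `almost surely' refers to the signs.

\section{Theory}
Throughout, $d\ge2$.

\subsection{Counterfactual identifiability for unrestricted decoders}
\begin{theorem}\label{thm:main}
Draw $r$ from \eqref{eq:r} and set
\[
\beta^*=\max\Bigl\{d,\ \alpha+\frac{d+1}{2}\Bigr\}.
\]
Almost surely, both of the following hold.
\begin{enumerate}
\item[(i)] For every $\beta>\beta^*$, every model in $\M_\beta$ with latent law $r$ is identifiable in $\M_\beta$.
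\item[(ii)] For every $1\le\beta<\beta^*$, some model in $\M_\beta$ with latent law $r$ is not identifiable in $\M_\beta$.
\end{enumerate}
\end{theorem}

One null set serves for all decoders, so the true decoders need not be generic and may depend on $r$. Part (i) covers, for example, tanh, softplus and GELU networks of every size. The learner is not given $r$, and a competing latent law need not be of the form \eqref{eq:r} or have a density.

\subsection{Decoders of a given rank}
Less smoothness is needed when the true decoders keep more of the latent variable.

\begin{theorem}\label{thm:rank}
Draw $r$ from \eqref{eq:r}, let $1\le m\le d$, and set $\nu=\alpha+(d-m)/2$.
\begin{enumerate}
\item[(i)] Almost surely, the following holds for every $\beta>1+\max\{\nu,d-m\}$. Any model in $\M_\beta$ with latent law $r$, each of whose Jacobians $Df_c$ has rank at least $m$ on a dense subset of $\Omega$, is identifiable in $\M_\beta$.
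\item[(ii)] Fix any $C^\infty$ decoders such that $f_0$ is an injective immersion, $D_1=m$, and $Df_1$ has rank $m$ somewhere in $\Omega$. Almost surely, the resulting model is not identifiable in $\M_\beta$ for any $1\le\beta<1+\nu$.
\end{enumerate}
\end{theorem}

When $\alpha\ge(d-m)/2$, the two parts meet at $\alpha+1+(d-m)/2$. No rank condition is placed on competing models. The positive parts of Theorems~\ref{thm:main} and~\ref{thm:rank} are proved in Appendix~\ref{app:pos}, and the negative parts in Appendix~\ref{app:neg}.

To see where the exponent comes from, consider the density of $f(\z)$ at resolution $1/N$. A level set of $f$ crosses about $N^{d-m}$ random bumps of height $N^{-\alpha}$, whose average has size $N^{-\nu}$. The fine structure of a $C^\beta$ decoder contributes only $N^{1-\beta}$. The main work is to make this comparison hold simultaneously over an infinite-dimensional family of level sets.

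\subsection{Independent components}
The densities \eqref{eq:r} are not designed to factorise. The next result keeps the latent structure used by \citet{foster}.

\begin{theorem}\label{thm:ica}
Let $\z=B\s$ with $B$ invertible. Suppose that the components of $\s$ are independent, and that their densities are drawn independently from the one-dimensional version of \eqref{eq:r}, on intervals $\Omega_1,\dots,\Omega_d$. Almost surely, the following holds for every $\beta>d(d+1)(1+d+d\alpha)$. A model in $\M_\beta$ with this latent law is identifiable in $\M_\beta$, provided that for each $c$ the Jacobian of $s\mapsto f_c(Bs)$ has no zero column on a dense subset of $\prod_i\Omega_i$.
\end{theorem}

The proof is in Appendix~\ref{app:ica}. The column condition says that every source affects the output. It holds for all invertible linear decoders, and it allows scalar outputs. We do not claim that this bound on $\beta$ is sharp.

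\subsection{Scope of the assumptions}
The encoder in Assumption~\ref{ass} cannot simply be omitted. Without it, a model could use an independent copy of $\z$ in each condition, which preserves the marginals and makes the outcomes independent.

Our theorems are almost-sure statements about compactly supported densities. They do not cover every latent law in the linear theorem. No result for $\M_\beta$ could, since those laws include $C^\infty$ densities. We leave open the endpoint values of $\beta$, and the range $1+\nu\le\beta\le1+d-m$ in Theorem~\ref{thm:rank} when $\alpha<(d-m)/2$. The results concern population distributions, and give no sample sizes or guarantees for a training algorithm.

\section{Discussion \& Related Work}
\paragraph{Counterfactuals from unpaired data}
Besides \citet{foster}, linear maps between unpaired domains are identified through asymmetry by \citet{gulrajani} and \citet{sturma}. \citet{syrota} show that a generic density breaks all isometries of a data manifold. For general diffeomorphisms, \citet{braun} describe the counterfactual maps that fit the data and use covariates to narrow them down. \citet{shrestha24} use several pairs of conditional distributions, and \citet{shrestha26} use one aligned pair together with structural conditions. Theorem~\ref{thm:main} needs no such information and allows the counterfactual map to lose dimensions.

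\paragraph{Identifiable generative models}
\citet{kivva} and \citet{wu} treat piecewise affine decoders with Gaussian mixture priors. The idea closest to ours is that a smooth map cannot hide irregularities of a density. \citet{barin} use discontinuities to recover quantised factors, and \citet{manring} use kinks to identify analytic nonlinear ICA. Earlier, \citet{avila} remarked that a generic continuous area form on a surface has no nontrivial $C^1$ symmetry. A map that discards dimensions does partly hide irregularities, by averaging them, and Theorem~\ref{thm:rank} measures by how much. The gain of half a derivative per integrated dimension is familiar from the Radon transform \citep{natterer}.

\paragraph{Unlinked regression}
When $f_0$ is the identity, the problem is to recover a regression function from the separate laws of covariate and response. This has been studied for monotone functions \citep{rigollet}, linear functions \citep{azadkia} and gradients of convex functions \citep{slawski}. For covariate densities of the form \eqref{eq:r}, Theorem~\ref{thm:main} replaces these shape constraints by smoothness alone.

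\paragraph{Conclusion}
For typical latent densities, matching the latent distribution across conditions determines counterfactuals far beyond the linear setting. It is enough that one decoder be invertible and that all decoders be smoother than an explicit threshold, which cannot be lowered.

\appendix

\section{Characterising identifiability}\label{app:reduce}
\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Since $f_c(\z)$ is bounded, $t^{-2}\log\E e^{t\,u\cdot\x_c}\to u^\top\Sigma_cu/2$ as $t\to\infty$. Models with the same marginals therefore have the same $\Sigma_c$. Dividing characteristic functions by the Gaussian factors, we may assume that there is no noise.

Suppose the stated condition holds, and let a model with latent variable $\z'$, decoders $f'_c$ and encoder $e'$ have the same marginals. Put $g_c=f'_c\circ e'\circ f_0\in C^\beta$. From $f_0(\z)\eqd f'_0(\z')$ and $e'(f_0'(\z'))=\z'$ we obtain
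\[
\bigl(f_0(\z),(g_c(\z))_{c\ne0}\bigr)\eqd\bigl(f'_0(\z'),(f'_c(\z'))_{c\ne0}\bigr).
\]
In particular $g_c(\z)\eqd f_c(\z)$. Thus $g_c=f_c$ on $\supp r$, and the joint laws agree.

Conversely, suppose the model is identifiable and $g(\z)\eqd f_c(\z)$. Replacing $f_c$ by $g$ gives a model with the same marginals, so $(f_0(\z),g(\z))\eqd(f_0(\z),f_c(\z))$. The second pair lies on the graph of $f_c\circ e$, hence so does the first. Thus $g=f_c$ almost everywhere for $r$, and on $\supp r$ by continuity.
\end{proof}

\section{Identifiability above the threshold}\label{app:pos}
Write $S=\supp r_0$ and $\psi_{jl}(z)=\psi(2^jz-l)$. The \emph{cells} of level $j$ are the cubes $2^{-j}(l+[-\frac12,\frac12]^d)$. For a ball or cube $V$, we write $tV$ for its concentric dilate. Constants implied by $\lesssim$ may depend on fixed data, but not on the scale parameters or on the maps over which we take suprema. The letter $\kappa$ denotes small positive constants of the same kind. We use two classical results.
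\begin{itemize}
\item The critical values of a $C^{d-m+1}$ map $\R^d\to\R^m$, with $m\le d$, form a Lebesgue null set \citep{sard}.
\item A family of maps that is bounded in $C^\beta$ on a ball of $\R^d$ contains a $\delta$-net, in the supremum norm, with log-cardinality $\lesssim\delta^{-d/\beta}$ \citep{kt}.
\end{itemize}

\begin{proposition}\label{prop:key}
Let $1\le m\le d$, $\nu=\alpha+(d-m)/2$ and $\beta>1+\max\{\nu,d-m\}$. Almost surely, any $f,g\in C^\beta(\R^d,\R^m)$ with $f(\z)\eqd g(\z)$ agree at every point of $\Omega$ where $Df$ has rank $m$.
\end{proposition}

\begin{proof}
Lowering $\beta$ if necessary, we assume that it is not an integer.

\medskip\noindent\emph{Step 1: localisation.}
Let $Z$ be a closed ball with $S$ in its interior. For an integer $L$, let $\mathcal P_L$ consist of the pairs $(f,g)$ with $C^\beta$ norms at most $L$ on $2Z$ such that, at some point of $\Omega$, $f\ne g$ and $Df$ has rank $m$. This set is separable in the $C^1(Z)$ distance, so every open cover has a countable subcover. It suffices to give each $(f^\circ,g^\circ)\in\mathcal P_L$ a neighbourhood $\U\subset\mathcal P_L$ that almost surely contains no pair with $f(\z)\eqd g(\z)$.

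Take an open ball $W\subset\Omega$ on which $Df^\circ$ has rank $m$, and such that $f^\circ(W)$ and $g^\circ(W)$ have disjoint closures. The set $f^\circ(W)$ is open. By Sard's theorem, there is $z_0\in W$ for which $y_0=f^\circ(z_0)$ is a critical value of neither $f^\circ$ nor $g^\circ$.

For $h^\circ\in\{f^\circ,g^\circ\}$, cover the compact set $S\cap\{h^\circ=y_0\}$ by finitely many open balls in $Z$, on each of which
\[
\|A^{-1}D(h^\circ,\Pi)-I\|\le\tfrac14
\]
for some invertible matrix $A$ and linear map $\Pi:\R^d\to\R^{d-m}$. For $f^\circ$, let one of these be a ball $O$ centred at $z_0$ with closure in $W$. If $h$ is $C^1$-close to $h^\circ$, the same inequalities hold with $\frac12$. So $(h,\Pi)$ is bi-Lipschitz on each ball, with uniform constants. By the inverse function theorem, when $h^\circ=f^\circ$ the image of $\frac12O$ contains a ball of fixed radius about the image of $z_0$. The balls also cover $S\cap h^{-1}(V)$ if $V$ is a small enough closed ball centred at $y_0$.

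Hence we can fix $V$ and $\epsilon_0>0$ so that the following hold whenever $f$ and $g$ are within $C^1(Z)$ distance $\epsilon_0$ of $f^\circ$ and $g^\circ$, $h\in\{f,g\}$, and $E\subset V$ is Borel.
\begin{enumerate}
\item[(a)] The least singular value of $Dh$ is $\gtrsim1$ on $S\cap h^{-1}(V)$, and $\vol(S\cap h^{-1}(E))\lesssim\vol E$.
\item[(b)] $\vol(\frac12O\cap f^{-1}(E))\gtrsim\vol E$, $\ g(O)\cap V=\emptyset$, and $r_0\gtrsim1$ on $O$.
\end{enumerate}
Let $\U$ be the $\epsilon_0/2$-neighbourhood of $(f^\circ,g^\circ)$ in $\mathcal P_L$.

\medskip\noindent\emph{Step 2: test functions.}
Since $\beta>d-m+1\ge d/m$, we can choose, in this order, $\gamma\in(0,\alpha)$, $\epsilon\in(0,1)$ and an integer $p$ with
\begin{equation}\label{eq:par}
\frac{(1+\gamma)d}{\beta}<m,\qquad(1-\epsilon)\beta>1+\nu,\qquad\epsilon\Bigl(\alpha+\frac d2\Bigr)<\gamma,\qquad\epsilon p>\alpha+\frac{d+m}2.
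\end{equation}
Let $N\to\infty$ through powers of two, and put
\[
M=N^{1-\epsilon},\qquad\tau=N^{-\alpha-d/2}=N^{-\nu-m/2},\qquad\hi=r_0\sum_{2^j>M}v_j,\qquad\lo=\rho-\hi.
\]
Take $\Theta\in C_c^\infty((-\frac12,\frac12)^m)$ equal to $y_1^p/p!$ near $0$. Then $\varphi=\partial_1^p\Theta$ equals $1$ on some ball $\{|y|\le2a_0\}$. For $k\in\Z^m$ with $k/N\in\frac12V$, let $\varphi_k(y)=\varphi(Ny-k)$. There are $K\asymp N^m$ such indices, and for large $N$ the $\varphi_k$ have disjoint supports in $V$. Define
\[
X(h,w)=\Bigl(\int\varphi_k(h(z))\,w(z)\,dz\Bigr)_k\in\R^K.
\]
If $f(\z)\eqd g(\z)$, then $X(f,\rho)=X(g,\rho)$.

For a unit vector $a\in\R^K$, the function $\Phi_a=\sum_ka_k\varphi_k$ has $\|\nabla\Phi_a\|_{L^2}\lesssim N^{1-m/2}$. Suppose $h$ and $h'$ are both within $\epsilon_0$ of $f^\circ$, or both within $\epsilon_0$ of $g^\circ$. Then (a) applies to every $h_t=th+(1-t)h'$ with $t\in[0,1]$. Integrating $\nabla\Phi_a(h_t)\cdot(h-h')$ over $t$ gives
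\begin{equation}\label{eq:L2}
\|\Phi_a\circ h-\Phi_a\circ h'\|_{L^2(S)}\lesssim N^{1-m/2}\|h-h'\|_\infty.
\end{equation}
Both $\lo$ and $\hi$ are uniformly bounded and supported in $S$, so
\begin{equation}\label{eq:lip}
|X(h,w)-X(h',w)|\lesssim N^{1-m/2}\|h-h'\|_\infty\qquad\text{for }w\in\{\lo,\hi\}.
\end{equation}

\medskip\noindent\emph{Step 3: coarse scales are negligible.}
Let $h$ be either member of a pair in $\U$. Let $\tilde h$ be its convolution, at scale $1/M$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. On $Z$,
\[
\|h-\tilde h\|_\infty\lesssim M^{-\beta},\qquad\|Dh-D\tilde h\|_\infty\lesssim M^{1-\beta},\qquad\|D^i\tilde h\|_\infty\lesssim M^{i-1}\quad(1\le i\le p+1).
\]
For large $N$, (a) and \eqref{eq:lip} therefore apply to $\tilde h$. By \eqref{eq:par}, replacing $h$ with $\tilde h$ changes $X(h,\lo)$ by $O(N^{1-m/2}M^{-\beta})=o(\tau)$.

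Near $S\cap\tilde h^{-1}(V)$, define the vector field $F=D\tilde h^\top(D\tilde hD\tilde h^\top)^{-1}e_1$, where $e_1$ is the first basis vector of $\R^m$. Since $D\tilde h\,F=e_1$,
\[
\varphi_k\circ\tilde h=N^{-p}(F\cdot\nabla)^p\bigl[\Theta(N\tilde h-k)\bigr].
\]
For $i\le p$, the $i$th derivatives of $F$ and of $\lo$ are $O(M^i)$. We integrate by parts $p$ times. No boundary terms arise, because each integrand is supported in the compact set $S\cap\tilde h^{-1}(V)$. Every coordinate of $X(\tilde h,\lo)$ is thus $O((M/N)^p)$, and its norm is $O(N^{m/2-\epsilon p})=o(\tau)$. We conclude that
\begin{equation}\label{eq:low}
|X(h,\lo)|=o(\tau),\quad\text{uniformly over $\U$ and over the signs.}
\end{equation}

\medskip\noindent\emph{Step 4: fine scales separate a fixed pair.}
Put $Y(f,g)=X(f,\hi)-X(g,\hi)$. We claim that, for each $(f,g)\in\U$,
\begin{equation}\label{eq:small}
\Prob\bigl(|Y(f,g)|\le\kappa\tau\bigr)\le e^{-\kappa N^m}.
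\end{equation}
Choose $j$ with $2^j/N$ equal to a constant so large that $Nf$ varies by at most $a_0$ on any cell of level $j$ in $Z$. Let $\Lambda_k$ index the cells of this level that meet $\{z\in\frac12O:|Nf(z)-k|\le a_0\}$. By (b), $|\Lambda_k|\gtrsim N^{d-m}$. For large $N$ these cells lie in $O$. On each of them $\varphi_k\circ f=1$, every other $\varphi_{k'}\circ f$ vanishes, and every $\varphi_{k'}\circ g$ vanishes. In particular, the sets $\Lambda_k$ are disjoint.

Condition on all signs except the $\xi_{jl}$ with $l\in\bigcup_k\Lambda_k$. The coordinates of $Y$ are then independent, and
\[
Y_k=t_k+T_k,\qquad T_k=\sum_{l\in\Lambda_k}w_l\xi_{jl},\qquad w_l=\eta2^{-j\alpha}\int r_0\psi_{jl}\gtrsim N^{-\alpha-d},
\]
with $t_k$ constant. The standard deviation of $T_k$ is $\sigma_k\gtrsim\tau N^{-m/2}$, and $\E T_k^4\le3\sigma_k^4$. The Paley--Zygmund inequality gives $\Prob(|T_k|\ge\sigma_k/2)\ge3/16$. Since $T_k$ is symmetric, $\Prob(|Y_k|\ge\sigma_k/2)\ge3/32$ whatever the value of $t_k$. By Hoeffding's inequality, at least $K/20$ coordinates are this large, outside an event of probability $e^{-\kappa K}$. This proves \eqref{eq:small}.

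\medskip\noindent\emph{Step 5: uniformity over pairs.}
We use chaining \citep{dudley}. Let $h,h'$ be as in \eqref{eq:L2} with $\|h-h'\|_\infty\le2\delta$. Put $\Delta=X(h,\hi)-X(h',\hi)$ and $G=\Phi_a\circ h-\Phi_a\circ h'$. Then $a\cdot\Delta$ is a weighted sum of independent signs. Bumps of the same level have disjoint supports, so Cauchy--Schwarz and \eqref{eq:L2} bound the sum of the squared weights:
\[
\sum_{2^j>M}\sum_l\Bigl(\eta2^{-j\alpha}\int Gr_0\psi_{jl}\Bigr)^2\lesssim\sum_{2^j>M}2^{-j(2\alpha+d)}\|G\|_{L^2(S)}^2\lesssim M^{-2\alpha-d}N^{2-m}\delta^2.
\]
Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere with at most $5^K$ points. For any $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:inc}
|\Delta|\lesssim M^{-\alpha-d/2}N^{1-m/2}\,\delta\sqrt{N^m+u}.
\end{equation}

Let $\delta_i=2^{-i}N^{-1-\gamma}$ for $0\le i\le I$, where $\delta_I\asymp N^{-\beta}$. Note that $1+\gamma<\beta$ by \eqref{eq:par}, and that $I=O(\log N)$. Let $\mathcal N_i\subset\U$ be a $\delta_i$-net in the supremum norm on $Z$, with $\log|\mathcal N_i|\lesssim\delta_i^{-d/\beta}$. A \emph{link} joins elements of $\mathcal N_i$ and $\mathcal N_{i+1}$ at distance at most $2\delta_i$. Use \eqref{eq:inc} with $u=N+\log(|\mathcal N_i||\mathcal N_{i+1}|)$. With probability at least $1-2Ie^{-N}$, for every $i$, the change in $Y$ along every link from $\mathcal N_i$ is
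\[
\lesssim\tau N^{\epsilon(\alpha+d/2)}\Bigl(N\delta_i+N^{1-m/2}\delta_i^{1-d/(2\beta)}\Bigr).
\]
The first term in the bracket is at most $N^{-\gamma}$. The second is monotone in $i$. At $i=0$ it is at most $N^{-\gamma}$, by \eqref{eq:par}. At $i=I$ it is of order $N^{1+\nu-\beta-\alpha}\le N^{-\gamma}$. The total change along a chain of $I$ links is therefore $O(\tau N^{\epsilon(\alpha+d/2)-\gamma}\log N)=o(\tau)$.

The nearest points to any $(f,g)\in\U$ in the successive nets form such a chain. By \eqref{eq:lip}, passing from its last point to $(f,g)$ changes $Y$ by $O(N^{1-m/2-\beta})=o(\tau)$.

Finally, $\log|\mathcal N_0|=o(N^m)$ by \eqref{eq:par}. So \eqref{eq:small} gives $|Y|>\kappa\tau$ on all of $\mathcal N_0$ with probability tending to one. Together with the chain bound and \eqref{eq:low}, this shows that $X(f,\rho)\ne X(g,\rho)$ for all $(f,g)\in\U$, with probability tending to one. The existence of a pair in $\U$ with $f(\z)\eqd g(\z)$ does not depend on $N$, so it is contained in a null event.
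\end{proof}

Apply Proposition~\ref{prop:key} along a sequence of exponents decreasing to the threshold. This gives one event of probability one on which it holds for all admissible $\beta$. We work on this event and check the condition of Proposition~\ref{prop:reduce}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}(i)]
Let $f=f_c$ and $g(\z)\eqd f(\z)$. If the open set $\Omega\cap\{f\ne g\}$ is nonempty, it contains a point $z$ where $Df$ has rank at least $m$. For almost every linear $P:\R^{D_c}\to\R^m$, the matrix $P\,Df(z)$ has rank $m$ and $Pf(z)\ne Pg(z)$. But $Pf(\z)\eqd Pg(\z)$, which contradicts Proposition~\ref{prop:key}. So $f=g$ on $\overline\Omega=\supp r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The threshold in Proposition~\ref{prop:key} for $m=1$ is $\beta^*$. Apply the preceding argument to $(f,g)$ and to $(g,f)$. It shows that $Df=Dg=0$ on $\Omega\cap\{f\ne g\}$. Suppose this set has a connected component $U$. Then $f$ and $g$ equal two different constants on $U$, and hence on its closure. Thus $U$ is both open and closed in $\Omega$, so $U=\Omega$. Two different constants have different laws, which is a contradiction.
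\end{proof}

\section{Non-identifiability below the threshold}\label{app:neg}
\subsection{Reparametrising the output}
\begin{theorem}[\citealp{dm,teixeira}]\label{thm:dm}
Let $V\subset\R^m$ be a closed ball, let $t>0$ be a non-integer, and let $p\in C^t(V)$ be positive with average $1$. There is a $C^{1+t}$ diffeomorphism $\Xi$ of $V$ with $\det D\Xi=p$. If $p=1$ near $\partial V$, then $\Xi$ can be taken to be the identity near $\partial V$.
\end{theorem}

For $m=1$, take $\Xi$ to be a primitive of $p$. The theorem has the following consequence. If $p,p_1\in C^t(V)$ are positive, have equal integrals and agree near $\partial V$, then some $C^{1+t}$ diffeomorphism $\Psi$, equal to the identity near $\partial V$, pushes $p_1$ forward to $p$. Indeed, normalise the averages to one, take $\Xi$ for $p$ and $\tilde\Xi$ for $(p_1/p)\circ\Xi^{-1}$, and put $\Psi=\Xi^{-1}\circ\tilde\Xi\circ\Xi$.

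\begin{proof}[Proof of Theorem~\ref{thm:rank}(ii)]
Write $f=f_1$, and fix a non-integer $t\in(0,\nu)$. We construct, almost surely, a map $g\in C^{1+t}$ with $g(\z)\eqd f(\z)$ that differs from $f$ somewhere in $\Omega$. The theorem then follows from Proposition~\ref{prop:reduce} by letting $t\uparrow\nu$ along a sequence.

Suppose first that $m<d$. By Sard's theorem, there are $z_0\in\Omega$ and a closed ball $V$ centred at $f(z_0)$ such that $Df$ has rank $m$ on $S\cap f^{-1}(V)$. After shrinking $V$, we can identify a neighbourhood of $z_0$ in $\Omega$ smoothly with $V\times V'$, where $V'\subset\R^{d-m}$ is a ball, $z_0$ is the centre, and $f$ is the first projection. Let $\omega$ be smooth and supported in $\frac14V\times\frac12V'$, with $\omega(z_0)\ne0$. Take it so small in $C^1$ that $g_1=f+\omega e_1$ has rank $m$ on this support and maps it into $\frac12V$.

The laws of $f(\z)$ and $g_1(\z)$ agree outside $\frac12V$. On $V$ they have densities $p$ and $p_1$ with equal integrals. Both are bounded away from zero, because of the mass in $V\times(V'\setminus\frac12V')$.

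We show that both densities are $C^t$. Let $h\in\{f,g_1\}$, and let $q_{jl}$ be the density on $V$ of the image of $r_0\psi_{jl}$ under $h$. In finitely many submersion charts, $q_{jl}(y)$ is an integral over the part of the fibre $h^{-1}(y)$ in one cell. Hence $|D^iq_{jl}|\lesssim2^{j(i-d+m)}$ for each fixed $i$. Also, $S\cap h^{-1}(y)$ meets $O(2^{j(d-m)})$ cells of level $j$. Put $p^{(j)}=\eta2^{-j\alpha}\sum_l\xi_{jl}q_{jl}$. Then each component of $D^ip^{(j)}(y)$ is a weighted sum of signs with variance $O(2^{2j(i-\nu)})$, and $|D^{i+1}p^{(j)}|\lesssim2^{j(i+1-\alpha)}$ always.

Hoeffding's inequality on a grid of mesh $2^{-j(d+1)}$ and the Borel--Cantelli lemma now give, almost surely,
\[
\sup_V|D^ip^{(j)}|\lesssim j\,2^{j(i-\nu)}\qquad\text{for $i\le\lceil t\rceil$ and all large $j$.}
\]
By interpolation, $\|p^{(j)}\|_{C^t}\lesssim j2^{j(t-\nu)}$, which is summable. The image of $r_0$ has a smooth density on $V$, so $p,p_1\in C^t(V)$.

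Take $\Psi$ as above, extend it by the identity, and put $g=\Psi\circ g_1$. Then $g\in C^{1+t}$ and $g(\z)\eqd f(\z)$. On the fibre $\{f(z_0)\}\times V'$ the map $f$ is constant and $g$ is not, so they differ.

If $m=d$, then $r\in C^t$. Take a closed ball $V\subset\Omega$ on which $f$ is injective, and let $\Xi$ push $r|_V$ to a uniform measure. Let $T$ rotate two coordinates about the centre of $V$, through an angle that is a nonzero smooth function of the radius and vanishes near the centre and the boundary. This map preserves volume. So $g=f\circ\Xi^{-1}\circ T\circ\Xi$ on $V$, extended by $f$ elsewhere, has the required properties.
\end{proof}

\subsection{Decoders with fewer than $d$ derivatives}
The second obstruction applies to every H\"older density. We start from a self-similar function in the style of \citet{whitney}, perturb it, and repair the distribution one scale at a time.

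\begin{proposition}\label{prop:whitney}
Let $1\le\beta<d$. Suppose that $\z$ has a density $r$ that is positive and $\theta$-H\"older on a closed cube, for some $\theta\in(0,1)$. Then there are $f,g\in C^\beta(\R^d,\R)$ that differ somewhere in this cube and satisfy $f(\z)\eqd g(\z)$.
\end{proposition}

\begin{proof}
Rescale the cube to $[0,1]^d$. Put $b=q^d$ and $\lambda=1/(4q)$, where the integer $q$ is so large that
\[
b\lambda^\beta>1\qquad\text{and}\qquad\Lambda:=\lambda^{d+\theta}b^{1+\theta}=4^{-d-\theta}q^{(d-1)\theta}\ge4.
\]
Constants below may depend on $q$, but not on $n$, $k$ or $n_0$.

\medskip\noindent\emph{The function $f$.}
Choose $2b$ disjoint closed cubes $Q_0,\dots,Q_{b-1},R_0,\dots,R_{b-1}$ of side $\lambda$ in $(0,1)^d$. On any cube, let $u=(u_1,u')\in[-1,1]^d$ denote rescaled coordinates. Take $H\in C_c^\infty((0,1)^d)$ with $H=i/b$ on $Q_i$ and $H=(i+u_1)/b$ on $R_i$. Let $T_i$ be the homothety from $[0,1]^d$ onto $Q_i$. For a word $w$ of length $n$, let $T_w=T_{w_1}\circ\dots\circ T_{w_n}$. Define
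\[
f=\sum_{n\ge0}b^{-n}\sum_{|w|=n}H\circ T_w^{-1}.
\]
Terms with the same $n$ have disjoint supports. Their sum has $i$th derivatives of size $O(b^{-n}\lambda^{-ni})$, so by interpolation its $C^\beta$ norm is $O((b\lambda^\beta)^{-n})$. Hence $f\in C^\beta$.

For $n\ge1$ and $0\le k<b^n$, let $R_{nk}=T_w(R_i)$, where $(w,i)$ are the $n$ digits of $k$ in base $b$. These cubes are pairwise disjoint, $R_{nk}$ has side $\lambda^n$, and
\[
f=b^{-n}(k+u_1)\quad\text{on }R_{nk}.
\]

\medskip\noindent\emph{Modifying one cube.}
Fix $\chi\in C_c^\infty((-1,1)^{d-1})$ with integral one. Call $p\in C_c^\infty(-1,1)$ \emph{admissible} if $\|p\|_{C^d}\le1/(2+2\|\chi\|_\infty)$. For such $p$, we can replace $f$ on $R_{nk}$ by the function $g$ defined by
\[
g\bigl(\sigma+p(\sigma)\chi(u'),\,u'\bigr)=b^{-n}(k+\sigma),\qquad\sigma\in[-1,1].
\]
The difference $g-f$ is smooth and supported in the interior of the cube. Its $u$-derivatives up to order $d$ are $O(b^{-n})$. By the estimate used for $f$, any collection of admissible modifications gives a function $g\in C^\beta$.

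Let $\mu_n=(\lambda^n/2)^d$, and let $r_{nk}$ be the value of $r$ at the centre of $R_{nk}$. With $\sigma=b^ny-k$, the modification changes the distribution function at $y$ by
\[
\mu_n\bigl(r_{nk}\,p(\sigma)+\Gamma_{nk}(\sigma)\bigr),\qquad
\Gamma_{nk}(\sigma)=\int\!\!\int_\sigma^{\sigma+p(\sigma)\chi(u')}(r-r_{nk})\,du_1\,du'.
\]
The remainder $\Gamma_{nk}$ vanishes wherever $p$ does. In the coordinates $u$, we have $\|r-r_{nk}\|_{C^\theta}\lesssim\lambda^{n\theta}$. Differentiating the limits of the inner integral therefore gives
\begin{equation}\label{eq:Gamma}
\|\Gamma_{nk}\|_{C^{1+\theta}}\lesssim\lambda^{n\theta}.
\end{equation}

\medskip\noindent\emph{Repairing the distribution.}
Fix $\zeta\in C_c^\infty(-1,1)$ with $\sum_{k\in\Z}\zeta(\cdot-k)=1$, and an even probability density $J\in C_c^\infty(-1,1)$. For a large $n_0$, modify the single cube $R_{n_0k}$ with $k=\lfloor b^{n_0}/2\rfloor$, using $p=\lambda^{n_0\theta}\zeta$. This ensures that $g\ne f$. Let $E_n$ be the total change in the distribution function after generation $n$. For $n>n_0$, put $\tilde E_{n-1}=E_{n-1}*b^nJ(b^n\cdot)$, and modify each $R_{nk}$ using
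\[
p_{nk}(\sigma)=-\frac{\zeta(\sigma)\,\tilde E_{n-1}\bigl(b^{-n}(k+\sigma)\bigr)}{\mu_nr_{nk}}.
\]
Step $n$ enlarges the support of the error by at most $b^{-n}$. So for large $n_0$ all supports stay in $[\frac14,\frac34]$, where $\sum_{k=0}^{b^n-1}\zeta(b^ny-k)=1$. Provided that the $p_{nk}$ are admissible, it follows that
\begin{equation}\label{eq:rec}
E_n=E_{n-1}-\tilde E_{n-1}+\mu_n\sum_k\Gamma_{nk}(b^n\cdot-k).
\end{equation}

Write $[\,\cdot\,]_\theta$ for the H\"older seminorm. By \eqref{eq:Gamma} and bounded overlap, there is a constant $C$ such that the last term of \eqref{eq:rec} is at most $C\lambda^{n(d+\theta)}$ in absolute value, and its derivative has seminorm at most $C\Lambda^n$. Enlarge $C$ so that $E_{n_0}$ obeys the same bounds with $n=n_0$. We show by induction that
\[
\|E_n\|_\infty\le2C\lambda^{n(d+\theta)},\qquad[E_n']_\theta\le2C\Lambda^n.
\]
Suppose these hold at $n-1$. Then $\|p_{nk}\|_{C^d}\lesssim\lambda^{-nd}\|E_{n-1}\|_\infty\lesssim\lambda^{n\theta}$, so every $p_{nk}$ is admissible once $n_0$ is large. Since $\Lambda\ge4$ and $J$ is even,
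\[
[(E_{n-1}-\tilde E_{n-1})']_\theta\le2[E'_{n-1}]_\theta\le C\Lambda^n,\qquad
\|E_{n-1}-\tilde E_{n-1}\|_\infty\le[E_{n-1}']_\theta\,b^{-n(1+\theta)}\le C\lambda^{n(d+\theta)}.
\]
With \eqref{eq:rec}, this completes the induction. The modified cubes are disjoint, so the distribution functions of $g(\z)$ and $f(\z)$ differ by $\lim_nE_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take two conditions, with $f_0$ the identity. If $\beta<\alpha+(d+1)/2$, apply Theorem~\ref{thm:rank}(ii) with $m=1$ and $f_1(z)=z_1$. If $\beta<d$, let $f_1$ be the function $f$ given by Proposition~\ref{prop:whitney} for a cube in $\Omega$, and apply Proposition~\ref{prop:reduce}.
\end{proof}

\section{Independent components}\label{app:ica}
The density is now multilinear in the signs. We handle this with the decoupling argument of \citet{costello}.

\begin{proof}[Proof of Theorem~\ref{thm:ica}]
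Absorb $B$ into the decoders, and let $\rho_i$ be the unnormalised density of the $i$th source. As in Appendix~\ref{app:pos}, it suffices to treat one non-integer $\beta$. Suppose that $g(\s)\eqd f_c(\s)$ and that $g\ne f_c$ somewhere in $\prod_i\Omega_i$. Composing with a generic linear functional gives scalar maps $f,g$ with equal laws, and a point of $\prod_i\Omega_i$ where $f\ne g$ and every $\partial_if\ne0$.

By the countable covering argument of Step~1, we need only exclude equality of laws in a family $\U$ of the following kind. The pairs in $\U$ are bounded in $C^\beta$ on a ball containing the latent support. On a fixed closed cube $Q\subset\prod_i\Omega_i$, they satisfy $|\partial_if|\ge\kappa$ for all $i$ and $\operatorname{dist}(f(Q),g(Q))\ge\kappa$.

Fix $(f,g)\in\U$ and a large integer $K$. Let $\delta$ be a small constant times $K^{-d-1}$. There are points $s^1,\dots,s^K\in\frac12Q$ such that
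\begin{equation}\label{eq:sep}
\bigl|f(s^k)-f(s_1^{k_1},\dots,s_d^{k_d})\bigr|>\delta\qquad\text{whenever }(k_1,\dots,k_d)\ne(k,\dots,k).
\end{equation}
To see this, draw the points independently and uniformly. If $k_i\ne k$, the variable $s_i^{k_i}$ enters only the second term, with slope at least $\kappa$ in absolute value. So each of the at most $K^{d+1}$ requirements fails with probability $O(\delta)$.

Choose a level $j$ with $2^{-j}\asymp\delta$ such that $f$ varies by at most $\delta/4$ on any cell in $Q$. Let $I_{ik}$ be a one-dimensional cell of level $j$ containing $s_i^k$, and let $\xi_{ik}$ be its sign in $\rho_i$. For fixed $i$ these cells are distinct, by \eqref{eq:sep}. Take a $(4/\delta)$-Lipschitz function $\varphi_k$ that equals $1$ within $\delta/4$ of $f(s^k)$ and vanishes beyond distance $\delta/2$. For large $K$, the function $\varphi_k\circ f-\varphi_k\circ g$ equals $1$ on $\prod_iI_{ik}$ and vanishes on every other product $\prod_iI_{ik_i}$. Put
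\[
Y_k=\int(\varphi_k\circ f-\varphi_k\circ g)(s)\prod_i\rho_i(s_i)\,ds.
\]

Condition on all other signs. Then $Y_k$ is affine in each of the $d$ vectors $\xi_i=(\xi_{ik'})_{k'\le K}$. Let $\xi_i'$ be independent copies. The alternating sum of $Y_k$ over the $2^d$ ways of choosing $\xi_i$ or $\xi_i'$ for each $i$ equals
\[
a_k\prod_i(\xi_{ik}-\xi'_{ik}),\qquad\text{where }a_k\gtrsim\delta^{d(1+\alpha)}\text{ is deterministic.}
\]
Let $\mathcal E$ be the event that $|Y_k|<a_k$ for all $k$. If $\mathcal E$ holds for all $2^d$ choices, then each product above is smaller than $2^d$ in absolute value, and so is zero. These $K$ products all vanish with probability $(1-2^{-d})^K$. Applying Cauchy--Schwarz once for each $i$ gives
\[
\Prob(\mathcal E)^{2^d}\le\Prob(\mathcal E\text{ holds for all $2^d$ choices})\le(1-2^{-d})^K.
\]
Hence $\Prob(\mathcal E)\le e^{-\kappa K}$.

Let $\delta'$ be a small constant times $\delta^{1+d+d\alpha}$. If we keep the test functions and move $(f,g)$ by at most $\delta'$ in the supremum norm, then $Y_k$ changes by $O(\delta'/\delta)$, which is less than $a_k$. Outside $\mathcal E$, no pair within $\delta'$ of $(f,g)$ can therefore have equal laws. The family $\U$ has a $\delta'$-net with log-cardinality
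\[
\lesssim K^{d(d+1)(1+d+d\alpha)/\beta}=o(K).
\]
A union bound over this net, with $K\to\infty$, shows that almost surely no pair in $\U$ has equal laws. Proposition~\ref{prop:reduce} completes the proof.
\end{proof}

\end{document}
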